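# The Smoothed Price of Leximin Fairness in Core-Selecting Combinatorial Auctions: Tight Bounds and Exact Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidder-leximin-optimal (BLO) payment rule selects the core outcome of a combinatorial auction that best protects the worst-off winners. With $n$ winners, it may leave the bidders only about $4/n$ of the total utility they obtain under the minimum-revenue-core (MRC) rule. We ask how much of this loss survives noise in the bids. We allow arbitrary valuations, assume truthful bidding, and shift each bidder's bids by one random amount. Given the other bids, his top bid must have a log-concave density $\rho$ with $x\rho(x)\le 1/\sigma$, as under uniform noise of relative width $\sigma$. For $\sigma\le 1/4$, we prove that the worst ratio of expected total utilities is $\Theta(\min\{n,\sqrt{n/\sigma}\})$. The matching instances have correlated bids, and independent uniform bids come within a factor $O(\sqrt{\log n})$. For i.i.d. exponential top bids, we also obtain exact formulas for the expected total utility of both rules.

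## 1 Introduction

Combinatorial auctions (CAs) let bidders express values for bundles of items. Core-selecting payment rules set prices high enough that no coalition can offer the seller a better deal [Day and Raghavan, 2007; Day and Milgrom, 2008]. The standard choice is the minimum-revenue-core (MRC) rule, which gives the bidders the largest total utility available in the core.

Cheng et al. [2023] observed that the MRC rule often leaves winners with nothing, and proposed the bidder-leximin-optimal (BLO) rule as a remedy. They showed that it keeps about a $4/|W|$ fraction of the MRC total utility, where $W$ is the winner set, and that this bound is tight. Yet in their experiments the BLO rule keeps about 85% of the average MRC total utility.

This gap suggests a question: *does the linear loss require carefully tuned bids?* A simple worst-case instance does collapse under slight noise (Example 1). In general, however, the core has exponentially many constraints, and a few perturbed bids move them in a highly dependent way.

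We show that noise reduces the worst-case loss to its square root, and no further. Our model, the $\sigma$-smooth auction, has arbitrary bundles and one random number per bidder, which is log-concave and has relative spread $\sigma$ given the others. Our contributions are listed below, and all proofs are in the appendix.

1. In every $\sigma$-smooth auction with at most $n$ winners, the BLO rule keeps at least a $\frac16\sqrt{\sigma/n}$ fraction of the expected MRC total utility.
2. For $1/n\le\sigma\le1/4$, this is tight up to a constant factor. If top bids must be independent and uniform, it is tight up to $O(\sqrt{\log n})$.
3. For i.i.d. exponential top bids of mean one, the expected BLO total utility equals the expected number of water-filling rounds. The expected number of zero-utility winners under the zero-nearest MRC rule equals that rule's expected revenue gain over the Vickrey–Clarke–Groves (VCG) rule.

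## 2 Related Work

The closest result is the worst-case bound of Cheng et al. [2023], which is the best total-utility guarantee for the BLO rule that we know of. It parallels the $4n/(n+1)^2$ bound of Bertsimas et al. [2011] for max-min fairness among players with equal maximum utilities. Niazadeh et al. [2022] introduced water-filling to core pricing. Maniyar [2026] studies egalitarian core outcomes that include the seller, so the total being divided is fixed.

Smoothed analysis is due to Spielman and Teng [2004]. Deng et al. [2017] applied it to the welfare of random priority. Glazner and Leshem [2026] study the welfare cost of max-min allocation with random utilities, and Janson and Sorkin [2013] prove exact identities for VCG with random costs. These works do not treat core payments.

The effect of a winner's own bid on his core payment was studied by Erdil and Klemperer [2010], Abhishek and Hajek [2012], and Markakis and Tsikiridis [2019]. Our Lemma 2 is a variant of the known observations on MRC rules with a fixed reference point. We also use the integration by parts behind Myerson's [1981] information rent. Our count of water-filling rounds is analogous to the degrees-of-freedom formula for isotonic regression [Meyer and Woodroofe, 2000], and the instance in Section 5.3 adapts the classical Gumbel-max trick.

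## 3 Preliminaries

Let $N$ be a finite set of bidders with valuations $v_i$. Let $w(S)$ be the maximum welfare of the bidders in $S$, and let $W$ be the winner set of an optimal allocation. We write $x(T)=\sum_{i\in T}x_i$ and $x^+=\max\{x,0\}$. As in the bounds of Cheng et al., bids are taken to be true values throughout.

### 3.1 Core-selecting Payment Rules

The *core* consists of the utility vectors $\pi\ge0$ satisfying
$$\pi(N\setminus S)\le w(N)-w(S)\qquad\forall S\subseteq N.$$

The VCG utilities are $\pi_i^{VCG}=w(N)-w(N\setminus\{i\})$. An MRC outcome maximizes $\pi(N)$ over the core. We let $\pi^{MRC}$ be the *zero-nearest* one, whose payment vector has the smallest Euclidean norm [Day and Cramton, 2012]. This choice does not affect total utility.

The outcome $\pi^{BLO}$ maximizes the smallest utility over the core, then the second smallest, and so on. The leximin point of any polytope given by $\pi\ge 0$ and constraints $\pi(T)\le f(T)$ is produced by *water-filling* [Bertsekas and Gallager, 1992; Cheng et al., 2023]. All utilities rise from zero at unit speed, and when a constraint becomes tight, its members are frozen.

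Theorem 3 of Cheng et al. is the tight bound
$$\pi^{BLO}(N)\ \ge\ \frac{4}{|W|+2+\frac{|W|\bmod 2}{|W|}}\ \pi^{MRC}(N).\tag{1}$$

**Example 1.** There are $m$ ordinary bidders and a set $H$ of $m$ *hubs*. Each bids 1 for an item of his own. A rival bids $m$ for all the hub items together with any one ordinary item. The rival loses, and the core constraints are $\pi(H)+\pi_j\le1$ for each ordinary $j$. The MRC total utility is $m$, while the BLO total utility is below 2.

Now raise each ordinary bid by an independent $\varepsilon_j$, uniform on $[0,\sigma]$. The lowest bid freezes the hubs, after which bidder $j$ collects a further $\varepsilon_j-\min_l\varepsilon_l$. For large $m$, the BLO total utility jumps to about $\sigma m/2$.

### 3.2 Smooth Auctions

Each bidder $i$ has a fixed nonempty list of nonempty bundles, with fixed *discounts* $\delta_i(A)\ge0$ whose minimum is zero. He also has a *top bid* $t_i>0$. His value for a listed bundle is
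$$v_i(A)=(t_i-\delta_i(A))^+,$$
and other bundles have value zero. Every nonzero, nonnegative valuation has this form. The vector $t$ is random, with a joint density and finite mean.

**Definition 1 (Smoothness).** For $0<\sigma\le1$, the auction is *$\sigma$-smooth* if, for each $i$ and almost every $t_{-i}$, the conditional density $\rho$ of $t_i$ is log-concave and satisfies $x\rho(x)\le1/\sigma$ for all $x$.

The basic case starts from any auction, with top bids $\bar t_i$, and draws each $t_i$ independently and uniformly from $[(1-\sigma)\bar t_i,\bar t_i]$. Independent exponential top bids are 1-smooth. The definition also permits correlation.

**Definition 2 (Smoothed Price of Fairness).** $\mathrm{PoF}(n,\sigma)$ is the supremum of
$$\mathbb E[\pi^{MRC}(N)]\,/\,\mathbb E[\pi^{BLO}(N)]$$
over all $\sigma$-smooth auctions that almost surely have at most $n$ winners.

The numbers of items, bids and losing bidders are unrestricted.

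## 4 Smoothed Analysis of the BLO Payment Rule

### 4.1 Response to a Winner's Own Bid

Partition the winners into *blocks* of equal BLO utility. Let $B_i$ be the block of winner $i$, and let $k_i=|B_i|$. The first lemma says that a winner keeps exactly a $1/k_i$ share of a small increase in his bid.

**Lemma 1.** *For almost every $t_{-i}$, the utility $\pi_i^{BLO}$ is a continuous, nondecreasing, piecewise linear function of $t_i$ that starts at zero. Almost surely, for every winner $i$:*

- *(a) $\partial\pi_i^{BLO}/\partial t_i=1/k_i$;*
- *(b) every core point $z$ satisfies $z(B_i)\le|W|\,\pi_i^{BLO}$.*

Under the zero-nearest MRC rule, he keeps either all of the increase or none of it.

**Lemma 2.** *For almost every $t_{-i}$, there is $\theta_i'\ge0$ such that $\pi_i^{MRC}=(t_i-\theta_i')^+$ as a function of $t_i$.*

### 4.2 Guarantee on the Total Utility

The two parts of Lemma 1 cover opposite cases. By (a), members of small blocks keep much of the noise in their own bids. By (b), large blocks cannot gain much per member at any other core point. For constant $\sigma$, the two effects balance at block size $\sqrt{|W|}$.

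**Theorem 1.** *In every $\sigma$-smooth auction,*
$$\mathbb E\big[\pi^{BLO}(N)\big]\ \ge\ \frac16\,\mathbb E\left[\sqrt{\frac{\sigma}{|W|}}\ \pi^{MRC}(N)\right].$$

Together with (1), this gives $\mathrm{PoF}(n,\sigma)\le\min\{n,\,6\sqrt{n/\sigma}\}$.

### 4.3 Exact Identities for Exponential Bids

**Theorem 2.** *Suppose the top bids are i.i.d. exponential with mean one, with arbitrary lists and discounts. Then*
$$
\begin{aligned}
\mathbb E[\pi^{VCG}(N)]&=\mathbb E[\text{number of winners}],\\
\mathbb E[\pi^{MRC}(N)]&=\mathbb E[\text{number of winners with }\pi_i^{MRC}>0],\\
\mathbb E[\pi^{BLO}(N)]&=\mathbb E[\text{number of blocks}].
\end{aligned}
$$

The first line is the usual consequence of memorylessness. Combining it with the second gives
$$\frac{\mathbb E[\text{number of winners with }\pi_i^{MRC}=0]}{\mathbb E|W|}=1-\frac{\mathbb E[\pi^{MRC}(N)]}{\mathbb E[\pi^{VCG}(N)]}.$$
Revenue equals welfare minus total utility. So in this model, each unit of expected revenue that the zero-nearest MRC rule raises above VCG corresponds to one zero-utility winner in expectation, whatever the bundles are.

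## 5 Hard Instances for the BLO Payment Rule

Example 1 might suggest that noise reduces the loss to $O(1/\sigma)$. We now show that the dependence on $n$ in Theorem 1 is necessary. The idea is to replace each ordinary bidder of Example 1 by a group whose total bid is much less noisy than the individual bids.

### 5.1 Hub Auctions

A *hub auction* with integer parameters $k,m\ge1$ has three kinds of bidders.

- A set $O$ of *ordinary bidders*, each of whom wants one item of his own. They come with a nonempty family $\mathcal F$ of subsets of $O$ such that always $t(S)\le4k$ for $S\in\mathcal F$.
- A set $H$ of $km$ *hubs*, each of whom wants one item of his own. Their bids are uniform on $[11/m,22/m]$.
- A *rival*, whose top bid $t_0$ is uniform on $[5k,10k]$. For each $S\in\mathcal F$, he lists the items of $H\cup S$ with a discount $\delta(S)$.

Each hub's bid and the rival's top bid are independent of all other top bids. Their densities satisfy $x\rho(x)\le2$.

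**Lemma 3.** *In a hub auction, $W=H\cup O$, and the core is given by $0\le\pi_i\le t_i$ for $i\in W$ and the rival constraints*
$$\pi(H)+\pi(S)\le g(S):=t(H)+t(S)-t_0+\delta(S),\qquad S\in\mathcal F.$$
*Moreover, $\pi^{MRC}(N)\ge t(O)$. In water-filling, the hubs receive at most $22k$ in total, and the first rival constraint becomes tight at a time $\lambda_0\le22/m$. These last two claims remain true if the caps $\pi_i\le t_i$ of the ordinary bidders are dropped.*

It therefore suffices to arrange that $t(O)=\Omega(km)$ while the BLO rule gives $O$ only $O(k)$ in expectation.

### 5.2 Correlated Bids

We use $m$ groups of $k$ bidders, correlated so that each group's total bid varies by only $O(\sigma)$. This alone is not enough, because the lowest of the $m$ totals would freeze the hubs too early. We place the groups at the leaves of a binary tree and add bidders at the internal nodes to absorb the remaining slack.

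**Theorem 3.** *For all $n\ge1$ and $0<\sigma\le1/4$,*
$$\mathrm{PoF}(n,\sigma)=\Theta\big(\min\{n,\sqrt{n/\sigma}\}\big),$$
*with absolute constants.*

### 5.3 Independent Bids

With independent noise, the total of a fixed group varies by about $\sigma\sqrt k$. We instead give the rival so many groups to choose from that his nearly best choices cover all ordinary bidders. His list is superpolynomially long in this construction.

**Theorem 4.** *For all sufficiently large $n$ and all $1/n\le\sigma\le1/4$, there is a $\sigma$-smooth auction with independent uniform top bids and at most $n$ winners such that*
$$\frac{\mathbb E[\pi^{MRC}(N)]}{\mathbb E[\pi^{BLO}(N)]}=\Omega\left(\sqrt{\frac{n}{\sigma\log n}}\right).$$

## 6 Conclusion

In $\sigma$-smooth auctions with fixed $\sigma\le1/4$, the worst-case price of leximin fairness is $\Theta(\sqrt n)$, compared with $\Theta(n)$ without noise. The upper bound rests on the fact that a winner's marginal BLO utility is the reciprocal of his block size.

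The bounds are asymptotic and do not numerically account for the 85% observed by Cheng et al. We leave open the $\sqrt{\log n}$ gap for independent bids, and the corresponding question under equilibrium bidding.

## Appendix

### A.1 The Core as a Function of One Bid

Let $D(R)$ be the least total discount with which the bidders in $R$ can all receive disjoint listed bundles, and let $D(R)=\infty$ if this is impossible. The function $D$ is monotone, and
$$w(S)=\max_{R\subseteq S}\,[t(R)-D(R)].$$
For $S=N$, the maximizer is almost surely unique and equals $W$.

Given $\pi\ge0$, the core constraints are equivalent to $\pi(N\setminus R)\le w(N)-t(R)+D(R)$ for all $R$. Taking $R=W$ gives the losers utility zero. On the winners, the core is therefore
$$\pi\ge0,\qquad \pi(T)\le t(T)+c_T\quad\forall T\subseteq W,\tag{2}$$
where
$$c_T=\min_{R:\,W\setminus R=T}\big[D(R)-D(W)-t(R\setminus W)\big]\le0 .$$
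For a given $W$, the numbers $c_T$ do not depend on the winners' top bids.

Now fix $t_{-i}$ outside a null set. The best set $R$ containing $i$ is then unique and does not depend on $t_i$. Hence $i$ wins when $t_i$ exceeds a threshold $\theta_i$, and $W$ and all $c_T$ are constant on that range. We have $\pi_i^{VCG}=(t_i-\theta_i)^+$, where
$$\theta_i=\max_{T\ni i}\,[-t(T\setminus\{i\})-c_T]\ \ge\ 0.\tag{3}$$

### A.2 Proof of Lemma 1

Write $\pi=\pi^{BLO}$. Fix $t_{-i}$ as above, and let $t_i>\theta_i$. Run water-filling on $W$ using only the constraints of (2) that avoid $i$. Let $x^\lambda$ be the state of this auxiliary process at time $\lambda$. It does not depend on $t_i$, and $x_i^\lambda=\lambda$. Define
$$G(\lambda)=\max_{T\ni i}\big[x^\lambda(T)-t(T\setminus\{i\})-c_T\big].$$
This function is continuous and piecewise linear, with finitely many pieces and slopes at least 1. By (3), $G(0)=\theta_i$.

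The true process agrees with the auxiliary one until a constraint containing $i$ becomes tight. That happens when $G(\lambda)=t_i$, and it freezes $i$. Thus $\pi_i=G^{-1}(t_i)$ for $t_i>\theta_i$, and $\pi_i=0$ otherwise. This proves the first assertion.

Let $E$ be the finite set consisting of zero, the breakpoints of $G$, and the times at which constraints first become tight in the auxiliary process. It does not depend on $t_i$. So almost surely, if $i$ wins, then $\pi_i\notin E$. In that case, every constraint that first becomes tight at time $\pi_i$ in the true process contains $i$. Applying this to all winners shows that, almost surely, every such constraint contains all of $B_i$.

Take $T$ attaining the maximum in $G(\pi_i)$. It first becomes tight at time $\pi_i$, so $T\supseteq B_i$. Its members that were not frozen earlier are exactly $B_i$.

Since $\pi_i\notin E$, both $G$ and the term for $T$ are differentiable at $\pi_i$. They agree there, and $G$ dominates the term, so their derivatives agree. Hence $G'(\pi_i)=k_i$, which is (a).

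No member of $T$ has BLO utility above $\pi_i$. Every core point $z$ therefore satisfies
$$z(B_i)\le z(T)\le t(T)+c_T=\pi(T)\le|W|\pi_i ,$$
which is (b). ∎

### A.3 Proof of Lemma 2

Fix $t_{-i}$ as in A.1, and let $t_i>\theta_i$. Let $d_j$ be the discount of the bundle won by $j$, where ties between allocations with the same winner set are broken in a fixed order. Substitute $u_j=t_j-\pi_j$ for $j\in W$, so that $j$ pays $u_j-d_j$. The outcome $\pi^{MRC}$ lexicographically minimizes
$$\Big(u(W),\ \sum_{j\in W}(u_j-d_j)^2\Big)$$
subject to $u(T)\ge-c_T$ for all $T$ and $u_j\le t_j$ for all $j$.

Drop the constraint $u_i\le t_i$. The relaxed problem does not involve $t_i$. Its feasible set is nonempty, closed, convex and contained in the nonnegative orthant, so it has a unique optimum $u^*$. Put $\theta_i'=u_i^*$. Feasibility and (3) give $\theta_i'\ge\theta_i\ge0$.

If $t_i\ge\theta_i'$, then $u^*$ solves the original problem, and $\pi_i^{MRC}=t_i-\theta_i'$. If $\theta_i<t_i<\theta_i'$, the original optimum has $u_i=t_i$, since otherwise a small step toward $u^*$ would be feasible and would improve the objective. Thus $\pi_i^{MRC}=0$ in this case, as it is for $t_i\le\theta_i$. ∎

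### A.4 Proof of Theorem 1

We first compare a threshold utility with the inverse hazard rate.

**Lemma 4.** *Let $X>0$ have a log-concave density $\rho$ with $x\rho(x)\le1/\sigma$, where $0<\sigma\le1$. Put $r(x)=\Pr[X>x]/\rho(x)$ and $\kappa=4/\sigma$. For every $\theta\ge0$,*
$$\mathbb E\min\{(X-\theta)^+,\ \kappa r(X)\}\ \ge\ \tfrac13\,\mathbb E(X-\theta)^+.$$

*Proof.* For $u\in(0,1)$, define $Q(u)$ by $\Pr[X>Q(u)]=u$, and put $I(u)=\rho(Q(u))$. Then $Q'=-1/I$, and $I'=-(\ln\rho)'\circ Q$ almost everywhere. Hence $I$ is positive and concave.

It follows that $R(u):=r(Q(u))=u/I(u)$ is nondecreasing, while $Y(u):=(Q(u)-\theta)^+$ is nonincreasing. The set where $Y>\kappa R$ is therefore an interval $(0,a)$. If it is empty, there is nothing to prove.

On this interval, $\kappa u<Q(u)I(u)\le1/\sigma$, so $a\le1/4$. By continuity, $Y(a)=\kappa R(a)$. For $u\in[a,2a]$, concavity gives
$$I(u)\ge\frac{1-u}{1-a}\,I(a)\ge \frac{I(a)}2.$$
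Therefore $Q(a)-Q(2a)\le2R(a)\le Y(a)/2$, and so $\int_a^1Y\ge aY(a)/2$.

By Fubini's theorem, $\int_0^aY=aY(a)+\int_0^aR$. Consequently,
$$\int_0^1Y\ \le\ 3\int_a^1Y+\int_0^aR\ \le\ 3\int_0^1\min\{Y,\kappa R\}.\qquad∎$$

Now write $\pi=\pi^{BLO}$ and $y=\pi^{MRC}$. Let $r_i$ be the inverse hazard rate of the conditional law of $t_i$ given $t_{-i}$, evaluated at $t_i$. Viewing $\pi_i$ as a function of $t_i$, Lemma 1 gives
$$\mathbb E[\pi_i\mid t_{-i}]=\int_0^\infty\Pr[t_i>x\mid t_{-i}]\,\pi_i'(x)\,dx\ \ge\ \mathbb E[r_i\,\pi_i'(t_i)\mid t_{-i}].$$
The inequality discards the part of the integral outside the support. Summing over $i$ and using Lemma 1(a), we obtain
$$\mathbb E\sum_{i\in W}\frac{r_i}{k_i}\ \le\ \mathbb E[\pi(N)].\tag{4}$$

Put $z_i=\min\{y_i,\kappa r_i\}$. Since $0\le z\le y$, the vector $z$ is in the core. By Lemma 1(b),
$$\sum_{i\in W}k_iz_i=\sum_{\text{blocks }B}|B|\,z(B)\le|W|\,\pi(N).$$
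The Cauchy–Schwarz inequality then gives
$$z(N)^2\le\Big(\sum_{i\in W}k_iz_i\Big)\Big(\sum_{i\in W}\frac{z_i}{k_i}\Big)\le\kappa\,|W|\,\pi(N)\sum_{i\in W}\frac{r_i}{k_i}.$$
Divide by $|W|$, take square roots, and apply Cauchy–Schwarz to the expectation. With (4), this yields
$$\mathbb E\big[z(N)/\sqrt{|W|}\big]\le\sqrt\kappa\ \mathbb E[\pi(N)].$$

Given $t_{-i}$, the set $W$ is constant on the event $y_i>0$, and $z_i=y_i=0$ off that event. Lemmas 2 and 4 therefore give
$$\mathbb E\big[z_i/\sqrt{|W|}\big]\ge\tfrac13\,\mathbb E\big[y_i/\sqrt{|W|}\big].$$
Summing over $i$ and substituting $\sqrt\kappa=2/\sqrt\sigma$ proves the theorem. ∎

### A.5 Proof of Theorem 2

If $\varphi$ is Lipschitz and $\varphi(0)=0$, then
$$\mathbb E\varphi(t_i)=\int_0^\infty e^{-x}\varphi'(x)\,dx=\mathbb E\varphi'(t_i).$$
Apply this, given $t_{-i}$, to the three utilities of bidder $i$. All three derivatives vanish when $i$ loses. When $i$ wins, they are $1$, $\mathbf 1[\pi_i^{MRC}>0]$ and $1/k_i$, by A.1, Lemma 2 and Lemma 1 respectively. Sum over $i$, and note that $\sum_{i\in W}1/k_i$ is the number of blocks. ∎

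### A.6 Proof of Lemma 3

We have $t_0\le10k<11k\le t(H)\le22k$, so the rival loses. Allocations without the rival give the constraints $\pi(T)\le t(T)$. Allocations in which he receives the items of $H\cup S$ give $\pi(T)\le t(T)-t_0+\delta(S)$ for $T\supseteq H\cup S$. These are equivalent to the stated constraints.

The vector equal to $t$ on $O$ and zero on $H$ is in the core, so $\pi^{MRC}(N)\ge t(O)$. The hubs' caps give $\pi(H)\le22k$.

Some $S$ has $\delta(S)=0$, and for it $g(S)\le t(H)-k$. If no rival constraint were tight by time $22/m$, every hub would have reached his cap, violating the constraint for $S$. The last two arguments do not use the ordinary bidders' caps. ∎

### A.7 Proof of Theorem 3

The upper bound follows from Theorem 1 and (1). For the lower bound, we may assume that $n$ is large, since the ratio is always at least 1. We may also assume that $\sigma\ge1/n$, since a $(1/n)$-smooth auction is $\sigma$-smooth for every smaller $\sigma$.

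**Construction.** Let $k=\lceil\sqrt{n\sigma}\rceil$, and let $m$ be the largest power of two with $53km\le n$. Then $m=\Theta(\sqrt{n/\sigma})$ and $\sigma m\le k$.

Take a complete binary tree with $m$ leaves, where leaves have height zero. At each non-root node $v$ of height $j$, place $s_j=k(j+1)^3$ ordinary bidders. Their bids are the coordinates of $(j+1)^{-5}b$, where $b\in[1,2]^{s_j}$ has density proportional to
$$\exp\big(-|X_v|/(4\sigma)\big),\qquad X_v=\sum_ib_i-\tfrac32s_j .$$
Different nodes are independent. For each root-to-leaf path, $\mathcal F$ contains the set of ordinary bidders on it, with discount zero.

Every path has $t(S)\le2k\sum_j(j+1)^{-2}<4k$, so this defines a hub auction. Since $\sum_{l\ge0}(l+1)^32^{-l}=52$, a subtree of height $j$ contains at most $52k2^j$ ordinary bidders. Thus $|W|\le53km\le n$. The leaves alone give $t(O)\ge km$, so $\pi^{MRC}(N)\ge km$.

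**Smoothness.** Put $L=1/(4\sigma)\ge1$. Given the other coordinates, $b_i$ has a log-concave density on $[1,2]$ whose logarithm is $L$-Lipschitz. Its maximum is at most
$$\frac{L}{1-e^{-L}}\le1+L\le\frac1{2\sigma}.$$
Hence $x\rho(x)\le1/\sigma$, and this condition is unchanged by scaling.

A centered sum of independent uniform variables has a symmetric density that is nonincreasing away from zero. The density of $X_v$ is proportional to such a density times $e^{-L|x|}$. Therefore
$$\Pr[|X_v|>x]\le e^{-x/(4\sigma)}\qquad(x\ge0).\tag{5}$$

**Water-filling without ordinary caps.** Drop the ordinary bidders' caps, and let $\tilde\pi$ be the resulting leximin point. For each node $v$, let $Z_v$ be the minimum of $g(S)$ over paths through $v$. Let $\lambda_v$ be the first time at which such a path is tight. The bidders at a non-root node $v$ freeze at time $\lambda_v$, and the root has $\lambda_v=\lambda_0$.

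Up to time $\lambda_v$, all ordinary bidders in the subtree of $v$ are at the water level. All paths through $v$ then carry the same load $\pi(H)+\pi(S)$, and this load equals $Z_v$ at time $\lambda_v$.

Let $v$ have height $j$ and parent $v'$. Between times $\lambda_{v'}$ and $\lambda_v$, the load on paths through $v$ rises from $Z_{v'}$ to $Z_v$ at rate at least $s_j$. Let $Y_{v'}$ be the maximum of $|X_u|$ over the proper descendants $u$ of $v'$. Two paths through $v'$ differ in $g$ by at most $2Y_{v'}\sum_{l\ge1}l^{-5}\le3Y_{v'}$. Hence
$$\lambda_v-\lambda_{v'}\le\frac{3Y_{v'}}{k(j+1)^3}.\tag{6}$$

The node $v'$ has fewer than $2^{j+2}$ proper descendants, so (5) gives $\mathbb E Y_{v'}\le4\sigma(j+3)$. Each ordinary bidder in the subtree of $v$ receives the increment $\lambda_v-\lambda_{v'}$. There are $m/2^j$ nodes of height $j$, so
$$\mathbb E[\tilde\pi(O)]\le\frac{22}{m}\cdot52km+\sum_{j\ge0}\frac m{2^j}\cdot52k2^j\cdot\frac{12\sigma(j+3)}{k(j+1)^3}=O(k+\sigma m)=O(k).$$
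With Lemma 3, this gives $\mathbb E[\tilde\pi(N)]=O(k)$.

**Restoring the caps.** By (5), with probability at least $1-n^{-2}$, every $|X_v|$ is at most $12\sigma\ln n$. On this event, (6) bounds each ordinary utility by
$$\frac{22}m+O\Big(\frac{\sigma\log n}k\Big)=O\Big(\frac{\log n}{m}\Big)=O\Big(\frac{\log n}{\sqrt n}\Big).$$
Every ordinary bid is at least $(\log_2n)^{-5}$. For large $n$, the point $\tilde\pi$ thus satisfies the dropped caps and equals $\pi^{BLO}$.

Off this event, $\pi^{BLO}(N)\le t(W)=O(n)$. Hence $\mathbb E[\pi^{BLO}(N)]=O(k)$, and the ratio is $\Omega(m)=\Omega(\sqrt{n/\sigma})$. ∎

### A.8 Proof of Theorem 4

**Construction.** Let $k=\lceil\sqrt{n\sigma\ln n}\rceil$ and $m=\lfloor n/(2k)\rfloor$. For large $n$,
$$m=\Theta\Big(\sqrt{\tfrac{n}{\sigma\ln n}}\Big),\qquad m\ge n^{1/3},\qquad k\ge\sqrt{\ln n},\qquad m\sigma\ln n\le k .$$

Arrange $km$ ordinary bidders in $k$ columns of size $m$, with independent bids uniform on $[1-\sigma,1]$. Let $\mathcal F$ consist of all sets with one bidder from each column. Draw numbers $u_S$, uniform on $(0,1)$ and independent of each other and of $t$. Set
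$$\delta(S)=\sigma\ln\big(u_S/\min\nolimits_{S'}u_{S'}\big).$$

For every fixed $u$, this is a $\sigma$-smooth hub auction with independent uniform top bids. It has $2km\le n$ winners, and $\pi^{MRC}(N)\ge\frac34km$. It suffices to show that $\mathbb E[\pi^{BLO}(N)]=O(k)$ when $u$ is also random, since some fixed $u$ then attains this bound.

**Nearly tight sets.** Condition on $t$. Let $\mu$ be the distribution on $\mathcal F$ with $\mu(S)$ proportional to $e^{-t(S)/\sigma}$. Then
$$g(S)=C+\sigma\ln\big(u_S/\mu(S)\big),\tag{7}$$
where $C$ does not depend on $S$.

Under $\mu$, the columns are independent, and each bidder is chosen with probability between $1/(em)$ and $e/m$. In particular, $\mu(S)\le(e/m)^k\le n^{-4}$ for large $n$.

Call $S$ *good* if $u_S\le n^4\mu(S)$. The expected number of good sets is $n^4$. The expected number containing a given ordinary bidder is at least $n^4/(em)\ge n^3$. Each count has variance at most its mean. By Chebyshev's inequality and union bounds, the following hold together with probability $1-O(n^{-2})$:

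- there are at most $2n^4$ good sets;
- every ordinary bidder lies in at least $n^4/(2em)$ good sets;
- $u_S\ge n^{-2}\mu(S)$ for all $S$.

On this event, (7) gives $g(S)\le\min g+6\sigma\ln n$ for every good $S$.

**The BLO utilities.** Write $\pi=\pi^{BLO}$. At time $\lambda_0$, a rival constraint is tight, and each ordinary utility is at most $22/m$. Hence $\pi(H)\ge\min g-22k/m$. On the event above, every good set therefore satisfies
$$\pi(S)\le g(S)-\pi(H)\le6\sigma\ln n+22k/m .$$
Summing over the good sets gives
$$\frac{n^4}{2em}\,\pi(O)\le2n^4\Big(6\sigma\ln n+\frac{22k}m\Big),$$
so $\pi(O)=O(m\sigma\ln n+k)=O(k)$.

The hubs receive at most $22k$. The exceptional event contributes $O(1/n)$ to the expectation, since $\pi(N)\le t(W)=O(n)$. Thus $\mathbb E[\pi^{BLO}(N)]=O(k)$, and the ratio is $\Omega(m)$. ∎
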